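# Approximating the total variation distance between random marginals of spin systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu$ and $\nu$ be the Gibbs distributions of two spin systems on a graph of maximum degree $\Delta$. For the hardcore model in the uniqueness regime, Feng, Liu and Yang showed that $d_{\rm TV}(\mu,\nu)$ has an FPRAS, while the distance $d_{\rm TV}(\mu_S,\nu_S)$ between the marginals on a worst-case subset $S$ is #P-hard to approximate. We ask what happens on a *typical* subset, obtained by hiding each vertex independently with probability $p$.

We find a computational phase transition at the percolation threshold. If $p\le 1/(\Delta-1)$, bounded spin systems with efficient conditional samplers admit an FPRAS on almost all subsets. If $p>1/(\Delta-1)$, no finite approximation factor is achievable on almost all subsets unless NP = RP, even for multi-spin systems with arbitrarily weak interactions. When the parameters may depend on $S$, the same threshold separates an FPRAS from #P-hardness already for the hardcore and Ising models, for every $\Delta\ge3$.

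## 1 Introduction

The total variation distance (TV-distance)
$$d_{\rm TV}(\mu,\nu)=\frac12\sum_\sigma|\mu(\sigma)-\nu(\sigma)|$$
measures how well one sample can tell two distributions apart. For succinctly described distributions the sum has exponentially many terms. Evaluating it exactly is #P-complete even for product distributions [BGM+23]. Relative-error approximation is possible for product distributions [FGJW23] and for Bayesian networks of bounded treewidth [BGM+24].

Feng, Liu and Yang [FLY25] gave an FPRAS for hardcore and Ising models in the standard tractable regimes. They also showed that the problem changes when only a subset $S$ of the vertices is observed. Approximating $d_{\rm TV}(\mu_S,\nu_S)$ with relative error is then #P-hard in the uniqueness regime, although additive error remains easy. Their reduction chooses $S$ so that a whole counting instance is hidden except for one vertex. Coordinates that are missing at random do not follow such a pattern, which leads to the following question.

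> *Is the marginal TV-distance hard to approximate on a typical subset?*

The answer depends on whether the hidden vertices can percolate.

- Up to and including the percolation threshold, we give an FPRAS for almost all subsets. It needs neither bounded treewidth nor a marginal lower bound.
- Immediately above the threshold, we prove hardness at arbitrarily high temperature.

### 1.1 Two fixed spin systems observed on a random subset

Let $G=(V,E)$ have $n$ vertices and maximum degree at most $\Delta\ge3$, and let $Q=\{0,\dots,q-1\}$ with $q\ge2$. A *spin system* consists of nonnegative rational weights $\lambda_v(i)$ and $A_{uv}(i,j)$. Its Gibbs distribution is $\mu(\sigma)=w_\mu(\sigma)/Z_\mu$, where
$$w_\mu(\sigma)=\prod_{v\in V}\lambda_v(\sigma_v)\prod_{uv\in E}A_{uv}(\sigma_u,\sigma_v),\qquad Z_\mu=\sum_{\sigma\in Q^V}w_\mu(\sigma).$$

- The **hardcore model** has $q=2$, $\lambda_v(0)=1$, *field* $\lambda_v(1)$, and edge matrix $A_{\rm hc}=\begin{pmatrix}1&1\\1&0\end{pmatrix}$.
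- An **Ising model** is a system with $q=2$ and positive weights.
- A system is **$t$-weak** if all its weights lie in $[1-t,1+t]$.

**Problem 1** (marginal TV-distance approximation).
- *Input:* two spin systems on $G$ with Gibbs distributions $\mu$ and $\nu$, a subset $S\subseteq V$, and $0<\varepsilon<1$.
- *Output:* a number $\hat d$ with $|\hat d-d_{\rm TV}(\mu_S,\nu_S)|\le\varepsilon\, d_{\rm TV}(\mu_S,\nu_S)$.

Vertices in $S$ are *visible*, and vertices in $H=V\setminus S$ are *hidden*. The subset is *$p$-random* if each vertex is hidden independently with probability $p$. A "fraction of the subsets" always refers to this measure. An algorithm *solves* an instance if it is correct with probability at least $2/3$ over its own coins. Running times may also depend polynomially on the bit length of the weights.

**Condition 2.** The numbers $q$, $\Delta$ and $B\ge1$ are constants, and the system has the following properties.
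- *Bounded weights:* all weights are at most $B$, and $\lambda_v(0)=A_{uv}(0,i)=A_{uv}(i,0)=1$.
- *Conditional sampling:* given a partial configuration of positive probability and $\zeta>0$, an oracle samples the conditional distribution within TV-distance $\zeta$ in time ${\rm poly}(n/\zeta)$.

If all weights lie between two positive constants, the normalization at spin $0$ is achieved by moving factors from edges to vertices. On bounded-degree graphs, Condition 2 therefore covers:

- hardcore models with arbitrary fields in $[0,(1-\eta)\lambda_c(\Delta)]$, where $\lambda_c(\Delta)=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$ and $\eta>0$ is a constant [CFYZ22, CE22];
- Ising models with bounded external fields whose interaction matrix satisfies $\lambda_{\max}(J)-\lambda_{\min}(J)\le1-\eta$ [AJK+22];
- $t$-weak systems with $t\le1/(8\Delta)$, by Dobrushin's condition.

**Theorem 3** (algorithm up to the threshold). *Let $p\le1/(\Delta-1)$. There is a randomized ${\rm poly}(n/\varepsilon)$-time algorithm that, for every pair of systems satisfying Condition 2, solves Problem 1 on a $1-O((\log n)^{-1/4})$ fraction of the subsets. On the other subsets it reports failure.*

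The range of $p$ cannot be enlarged. Any multiplicative approximation decides whether $\mu_S=\nu_S$, and even this is hard above the threshold.

**Theorem 4** (hardness above the threshold). *Let $\Delta\ge3$, $1/(\Delta-1)<p<1$ and $q=4^{\Delta-1}$. There is $\delta>0$ such that the following holds for every constant $t>0$. Unless NP = RP, no randomized polynomial-time algorithm decides whether $\mu_S=\nu_S$ on a $1-\delta$ fraction of the subsets, for every pair of $t$-weak $q$-spin systems of maximum degree at most $\Delta$.*

The two systems in the proof differ on a single edge. The statement cannot hold for $\delta$ arbitrarily close to $1$, because a constant fraction of the subsets is easy for every $p<1$ (see the remark in Section 5.1).

The hardcore and Ising models also have a hard phase.

**Theorem 5.** *There is an absolute constant $p_0<1$ such that every $p\in(p_0,1)$ admits a $\delta>0$ with the following property. Fix $t>0$, and consider either hardcore models with fields in $(0,t]$ or $t$-weak Ising models, on graphs of maximum degree at most $381$. Unless NP = RP, no randomized polynomial-time algorithm approximates $d_{\rm TV}(\mu_S,\nu_S)$ within a factor $2^n$ on a $1-\delta$ fraction of the subsets, for every such pair.*

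### 1.2 Spin systems that depend on the subset

Models fitted to partially observed data depend on $S$. It is therefore also natural to ask whether a typical subset is easy for *all* pairs of systems on $G$ at once. For this question, the hardcore and Ising models themselves have threshold exactly $1/(\Delta-1)$.

**Theorem 6.** *Let $p<1/(\Delta-1)$ be a constant. There is a randomized ${\rm poly}(n/\varepsilon)$-time algorithm such that, for every graph $G$ of maximum degree at most $\Delta$ and a $1-O(1/n)$ fraction of the subsets, it solves Problem 1 for all pairs of systems on $G$ that satisfy Condition 2.*

**Theorem 7.** *Let $\Delta\ge3$, $1/(\Delta-1)<p<1$ and $t>0$ be constants. Consider either hardcore models with fields in $[0,t]$ or $t$-weak Ising models. Suppose that a randomized polynomial-time algorithm has the following property: for every graph $G$ of maximum degree at most $\Delta$ and a $2/3$ fraction of the subsets, it approximates $d_{\rm TV}(\mu_S,\nu_S)$ within a factor $2$ for all such pairs on $G$. Then every function in #P can be computed in randomized polynomial time.*

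### 1.3 Related work and open problems

The closest work is [FLY25]. Li and Yang [LY26] recently gave deterministic algorithms for fully observed hardcore and Ising models. With latent variables, relative approximation is known for mixtures of product distributions [FFYZ26, BCFM26], latent-tree Ising models [Fu26], and structured probabilistic circuits [BCFM26]. Those algorithms follow a path or tree decomposition of the model. We know of no earlier relative-error algorithm for marginals on general bounded-degree graphs, and of no earlier study of this problem on random subsets.

Bogdanov, Mossel and Vadhan [BMV08] proved hardness of *additive* approximation for Markov random fields with a worst-case hidden set. Such a result cannot hold for the weak interactions considered here, by the additive algorithm of [FLY25]. Bennett, Reichman and Shinkar [BRS19] studied NP-hard problems under random deletions. Our reduction instead has to survive the random *disclosure* of spins. It does so by additive secret sharing, an idea taken from leakage-resilient circuits [ISW03, Ajt11].

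Two questions remain open. For a *fixed* pair of hardcore or Ising models, Theorems 3 and 5 establish an easy phase and a hard phase but do not locate the transition. For systems that depend on $S$, we do not settle the critical point $p=1/(\Delta-1)$.

## 2 Technical overview

### 2.1 The algorithms

For fully observed systems, [FLY25] bounds the parameter distance in terms of the TV-distance and then averages likelihood ratios. Hidden vertices destroy this bound, because large parameter differences can cancel when spins are summed out.

Call a connected component of $G[H]$ a *hidden component*. Below the threshold, all hidden components have logarithmic size, so we can sum them out exactly. The canonical parameters of the resulting model again satisfy such a bound.

At the threshold, hidden components can have polynomial size. We sort the parameters by how much they differ in the two systems and call the first few *heavy*. Some heavy parameter is likely to have a visible neighborhood. This certifies that all the remaining differences are $O(d_{\rm TV}(\mu_S,\nu_S))$. The heavy parameters are also likely to meet only small hidden components. We sum those out exactly and handle the other components by sampling.

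### 2.2 The hardness results

Each vertex holds one share in $\mathbb F_2^2$ for each incident edge, and its shares add up to zero. In the Fourier expansion of the weight, summing out a vertex forces the characters on its edges to agree. This constraint is exact however weak the interactions are. A connected hidden set can thus act as a single variable, whose three values are the nontrivial characters of $\mathbb F_2^2$.

We replace each vertex of a 3-coloring instance by a random graph that has a giant hidden component when $p>1/(\Delta-1)$. If the instance is not 3-colorable, a perturbation attached to one of these components is exactly invisible.

**Organization of the paper.** Section 3 relates parameter distances to the marginal TV-distance. Section 4 gives an additive-error algorithm whose error scales with the parameter distance. Section 5 proves Theorems 3 and 6, and Section 6 proves Theorems 4, 5 and 7.

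## 3 Parameter distance versus marginal TV-distance

In Sections 3–5, both systems satisfy Condition 2 and $d=d_{\rm TV}(\mu_S,\nu_S)$. Implicit constants depend on $q,\Delta,B$, and on $p$ when $p<1/(\Delta-1)$ is assumed. We write $N[W]$ for the closed neighborhood of $W$.

A *pinning* $a$ assigns spins to a set of vertices, called its support. We identify $a$ with the corresponding event, and write $a^0$ for its extension by zeros. A *pattern* is a pinning that uses only nonzero spins. Bounded weights have two immediate consequences.

- $\mu(a)>0$ if and only if $w_\mu(a^0)>0$.
- Under any feasible pinning, an unpinned vertex has spin $0$ with probability at least $b=1/(qB^{\Delta+1})$.

For $W\subseteq S$, let $C_W$ be the union of the hidden components adjacent to $W$, and put $\ell(W)=|N[W\cup C_W]|$. For a pattern $a$ supported in $S$, put $\omega_\mu(a)=\mu_S(a^0)/\mu_S(\mathbf 0)$.

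**Lemma 8.** *Let $a$ be a pattern with support $W\subseteq S$, and let $\ell=\ell(W)$. Then*
$$|\omega_\mu(a)-\omega_\nu(a)|\le2b^{-2\ell}d,\qquad \mu(a)\le b^{-\ell}\omega_\mu(a),\qquad \nu(a)\le b^{-\ell}\omega_\nu(a).$$

*Proof.* Let $R=N[W\cup C_W]\cap S$. Let $\mathcal E_a$ and $\mathcal E_0$ be the events that $\sigma_R$ agrees with $a^0$ and with $\mathbf 0$, respectively. The outer boundary of $W\cup C_W$ is $R\setminus W$, and both events pin it to $0$. The Markov property gives $\omega_\mu(a)=\mu(\mathcal E_a)/\mu(\mathcal E_0)$, and likewise for $\nu$.

Both events depend only on $\sigma_S$, so their probabilities under $\mu$ and $\nu$ differ by at most $d$. Since $\mu(\mathcal E_0),\nu(\mathcal E_0)\ge b^\ell$, the first bound follows. The other two follow from $b^\ell\mu(a)\le\mu(\mathcal E_a)\le\omega_\mu(a)$ and its analogue for $\nu$. ∎

A pattern is *basic* if its support is a vertex or an edge. Its *parameter* $\theta_a$ is the corresponding weight $\lambda_v(i)$ or $A_{uv}(i,j)$. Thus $w(\sigma)$ is the product of $\theta_a$ over the basic patterns that occur in $\sigma$.

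**Definition 9** (parameter distance). Let $\bar\lambda=\max(\lambda^\mu,\lambda^\nu)$ entrywise. For a basic pattern $a$, put
$$D_a=\kappa_a|\theta^\mu_a-\theta^\nu_a|,$$
where $\kappa_a=1$ for a vertex pattern and $\kappa_a=\bar\lambda_u(i)\bar\lambda_v(j)$ for the edge pattern $(\sigma_u,\sigma_v)=(i,j)$.

For $x,y\ge0$, let $\rho(x,y)=|x-y|/\max(x,y)$, with $\rho(0,0)=0$, and write $\rho_a=\rho(\theta_a^\mu,\theta_a^\nu)$. A *hybrid* is a system that takes each parameter from either $\mu$ or $\nu$.

**Lemma 10.** *Let $a$ be a basic pattern with support $W$.*
1. *If $N[W]\subseteq S$, then $D_a=O(d)$.*
2. *$\rho_a\,(\mu(a)+\nu(a))=O(D_a)$.*
3. *Two hybrids that differ only in $\theta_a$ are at TV-distance $O(D_a)$.*

*Proof.* In (1), $C_W$ is empty and $\ell(W)\le2\Delta$. For a vertex pattern, $\omega(a)=\lambda_v(i)$, so Lemma 8 gives the claim. For an edge pattern, $\omega(a)=\lambda_u(i)\lambda_v(j)\theta_a$. By the vertex case, replacing $\lambda$ by $\bar\lambda$ changes this product by $O(d)$ in either system. Lemma 8 then gives $D_a=O(d)$.

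For (2) and (3), let $\xi$ be a hybrid. For $\sigma\in a$, let $\tilde w(\sigma)$ be the product of all factors of $w_\xi(\sigma)$ other than $\theta_a$. Resetting $W$ to $0$ is an injective map $\sigma\mapsto\sigma'$ on $a$, and $\tilde w(\sigma)\le B^{2\Delta}\kappa_aw_\xi(\sigma')$. Hence
$$\sum_{\sigma\in a}\tilde w(\sigma)\le B^{2\Delta}\kappa_aZ_\xi.$$
This gives $\xi(a)\le B^{2\Delta}\kappa_a\theta_a^\xi$, which implies (2). For a hybrid $\xi'$ differing only in $\theta_a$, it gives $d_{\rm TV}(\xi,\xi')\le\|w_\xi-w_{\xi'}\|_1/Z_\xi\le B^{2\Delta}D_a$. ∎

## 4 Additive-error approximation algorithm

The next algorithm combines a self-normalized likelihood-ratio estimator, as in [FLY25], with a mixture proposal in the style of [KLM89]. For $U\subseteq V$ and $x\in Q^U$, let $w_{\xi,U}(x)=\sum_{\sigma:\sigma_U=x}w_\xi(\sigma)$.

**Theorem 11.** *Suppose we are given sets $S,T\subseteq U\subseteq V$ and a family $\mathcal A$ of pinnings supported in $U$, with the following properties.*
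- *$M=q^{|T|}+|\mathcal A|$ is ${\rm poly}(n)$, and every component of $G[V\setminus U]$ has $O(\log n)$ vertices.*
- *For $\xi\in\{\mu,\nu\}$, there are nonnegative numbers $\alpha^\xi(\cdot)$ and $\theta_a^\xi$ with*
$$w_{\xi,U}(x)=\alpha^\xi(x_T)\prod_{a\in\mathcal A:\,x\in a}\theta^\xi_a.\tag{1}$$

*Put $\rho_a=\rho(\theta_a^\mu,\theta_a^\nu)$ and*
$$\Lambda=d_{\rm TV}(\mu_U,\nu_U)+\sum_{a\in\mathcal A}\rho_a\,(\mu(a)+\nu(a)).$$
*Then in time ${\rm poly}(n/\varepsilon)$ one can compute $\hat d$ such that $|\hat d-d|\le\varepsilon\Lambda$ with probability at least $2/3$.*

*Proof.* **A pointwise bound.** For positive arguments, $\rho(x,y)=1-e^{-|\log(x/y)|}$. Subadditivity of $u\mapsto1-e^{-u}$ gives
$$\rho(xx',yy')\le\rho(x,y)+\rho(x',y'),\qquad \rho(x,y)\le\rho(xx',yy')+\rho(x',y').\tag{2}$$
If exactly one of $xx'$ and $yy'$ is zero, both right-hand sides are at least $1$. So the first inequality holds for all nonnegative arguments, and the second holds unless $xx'=yy'=0$.

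For $\tau\in Q^T$, let $\rho_\tau=\rho(\alpha^\mu(\tau)/Z_\mu,\alpha^\nu(\tau)/Z_\nu)$. Put $m(x)=\max(\mu_U(x),\nu_U(x))$ and $e(x)=\sum_{a\in\mathcal A:\,x\in a}\rho_a$. When $x_T=\tau$, (1) and (2) give
$$|\mu_U(x)-\nu_U(x)|\le m(x)(\rho_\tau+e(x)),\qquad \rho_\tau m(x)\le|\mu_U(x)-\nu_U(x)|+m(x)e(x).$$
Summing the second inequality over $x\in\tau$ shows that $\rho_\tau\xi(\tau)\le2\Lambda$ for $\xi\in\{\mu,\nu\}$. Also $\rho_a\xi(a)\le\Lambda$ for $a\in\mathcal A$.

Let $\mathcal J$ list the pairs $(\xi,a)$ with $\xi\in\{\mu,\nu\}$, $a\in\mathcal A\sqcup Q^T$ and $\xi(a)>0$. Define $g_0(x)=\sum_{(\xi,a)\in\mathcal J}\xi_U(x\mid a)$. The first inequality above, with $m\le\mu_U+\nu_U$, gives the first of the following bounds, and the others are immediate:
$$|\mu_U-\nu_U|\le2\Lambda g_0,\qquad \mu_U,\nu_U\le g_0,\qquad \sum_xg_0(x)\le2M.$$

**The proposal distribution.** The total weight of a feasible pinning is $Z_\xi(a)=w_\xi(a^0)/\xi(a^0\mid a)$. The denominator is a product of at most $n$ conditional probabilities, each at least $b$. The sampling oracle therefore yields an FPRAS for $Z_\xi(a)$, as in [JVV86].

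Compute factor-2 estimates $\hat Z_\xi(a)$ for all pairs in $\mathcal J$, with total failure probability at most $0.01$. Put
$$g(x)=\sum_{(\xi,a)\in\mathcal J:\,x\in a}\frac{w_{\xi,U}(x)}{\hat Z_\xi(a)},\qquad \pi=\frac{g}{\sum_xg(x)}.$$
The functions $w_{\xi,U}$ and $g$ can be evaluated exactly, by enumerating the configurations of each component of $G[V\setminus U]$. Since $g_0/2\le g\le2g_0$, we have
$$|\mu_U-\nu_U|\le16M\Lambda\,\pi,\qquad \mu_U,\nu_U\le8M\,\pi.\tag{3}$$

Both $\pi$ and $\pi(\cdot\mid x_S=y)$ are mixtures of at most $2M$ conditional Gibbs distributions. The mixing weights are proportional to $Z_\xi(a)/\hat Z_\xi(a)$ and $Z_\xi(a\cap y)/\hat Z_\xi(a)$, respectively, and we can approximate these. Hence both distributions can be sampled with any inverse-polynomial error. At a further cost of $0.01$ in probability, we may treat all samples below as exact.

**The estimator.** Let $\eta=\varepsilon/200$ and $L=\lceil(16M/\eta)^2\rceil$.

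> - Draw $Y_1,\dots,Y_L$ independently from $\pi_S$.
> - For each $i$, draw $X_{i1},\dots,X_{iL}$ independently from $\pi(\cdot\mid x_S=Y_i)$.
> - Compute $u_i=\frac1L\sum_j\frac{w_{\mu,U}(X_{ij})}{g(X_{ij})}$, $v_i=\frac1L\sum_j\frac{w_{\nu,U}(X_{ij})}{g(X_{ij})}$, and their averages $\bar u,\bar v$.
> - Return $\hat d=\frac1{2L}\sum_i|u_i/\bar u-v_i/\bar v|$, or $0$ if $\bar u\bar v=0$.

The output is unchanged if all $u_i$, or all $v_i$, are rescaled. For the analysis we may thus replace the two summands by $\mu_U/\pi$ and $\nu_U/\pi$.

By (3), the function $f=(\mu_U-\nu_U)/\pi$ is bounded by $16M\Lambda$. Under $\pi$ it satisfies $\mathbf E f=0$ and $\mathbf E\,|\mathbf E[f\mid x_S]|=2d$. Put $d'=\frac1{2L}\sum_i|u_i-v_i|$. Bounding expected deviations by standard deviations gives
$$\mathbf E|\bar u-1|\le\eta,\qquad \mathbf E|\bar v-1|\le\eta,\qquad \mathbf E|\bar u-\bar v|\le\eta\Lambda,\qquad \mathbf E|d'-d|\le\eta\Lambda.$$
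In the last bound, the inner and the outer averages each contribute at most $\eta\Lambda/2$.

By Markov's inequality, with probability at least $0.9$ none of the four deviations exceeds $40$ times its bound. The triangle inequality gives $|\bar u\hat d-d'|\le|\bar u-\bar v|/2$. Since $d\le\Lambda$, we conclude that
$$|\hat d-d|\le\frac{60\eta\Lambda+40\eta d}{1-40\eta}\le\varepsilon\Lambda.\qquad∎$$

## 5 Proofs of algorithmic results

We use a standard percolation estimate.

**Lemma 12.** *Let $S$ be $p$-random, let $W\subseteq V$ be fixed, and let $C$ be the union of the hidden components that meet $W$.*
1. *If $p\le1/(\Delta-1)$, then $\Pr[|C|>L]=O(|W|/\sqrt L)$ for all integers $L\ge1$.*
2. *If $p<1/(\Delta-1)$, there is $c=c(p,\Delta)>0$ such that $\Pr[|C|>L]\le e^{-cL}$ for all integers $L\ge|W|/c$.*

*Proof.* Start with the vertices of $N[W]$ in a queue, and let $y_0=|N[W]|$. Each step removes a vertex and tests whether it is hidden. If it is, we append those of its neighbors that have never been queued. There are at most $\Delta-1$ of them. The queue length after $j$ steps is therefore at most
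$$Y_j=y_0+\sum_{i\le j}\big((\Delta-1)I_i-1\big),$$
where the $I_i$ are independent Bernoulli($p$) variables. Every vertex of $C$ is eventually tested, so $|C|>L$ forces $Y_0,\dots,Y_L>0$. Hoeffding's inequality gives (2).

For (1), we may assume that $p=1/(\Delta-1)$ and $y_0<\sqrt L$. The steps then have mean $0$ and variance $\Delta-2\ge1$, and they are at least $-1$. Let $\tau$ be the first time at which $Y_\tau=0$ or $Y_\tau\ge\sqrt L$. Optional stopping gives
$$\Pr[Y_\tau>0]\le y_0/\sqrt L,\qquad \mathbf E\tau\le\mathbf EY_\tau^2\le(\sqrt L+\Delta)y_0.$$
Markov's inequality for $\tau$ completes the proof. ∎

### 5.1 The algorithm for a fixed pair (Proof of Theorem 3)

Let $k=\lceil(\log n)^{1/4}\rceil$. Call the $k$ basic patterns with the largest $D_a$ *heavy*, and the others *light*. This choice does not depend on $S$. Let $W$ be the union of the supports of the heavy patterns, and let $C$ be the union of the hidden components that meet $W$. The algorithm reports failure unless both of the following hold:

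- (a) the closed neighborhood of the support of some heavy pattern is visible;
- (b) $|C|\le\log n$.

Since $q$ and $\Delta$ are constants, $\Omega(k)$ of the heavy patterns have pairwise disjoint closed neighborhoods. Each such neighborhood is visible with probability at least $2^{-2\Delta}$. So (a) fails with probability $e^{-\Omega(k)}$. By Lemma 12, (b) fails with probability $O(k/\sqrt{\log n})$.

Assume (a) and (b). Lemma 10(1) and the ordering of the patterns give
$$D_a=O(d)\quad\text{for every light pattern }a.\tag{4}$$
Put $U=V\setminus C$ and $T=(W\cup N[C])\setminus C$, and let $\mathcal A$ consist of the light patterns supported in $U$. Every other basic pattern is supported in $T\cup C$, so (1) holds. Also $|T|=O(\log n)$ and $|\mathcal A|=O(n)$. Thus Theorem 11 applies, and it remains to bound $\Lambda$.

By (4) and Lemma 10(2), the sum in the definition of $\Lambda$ is $O(nd)$. For the other term, let $\xi$ be the hybrid with the heavy parameters of $\nu$ and the light parameters of $\mu$. Changing one light parameter at a time, (4) and Lemma 10(3) give $d_{\rm TV}(\xi,\nu)=O(nd)$.

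The set $U\setminus S$ is a union of hidden components that meet no heavy pattern. Its conditional distribution given $\sigma_S$ is therefore the same under $\mu$ and $\xi$. Hence $d_{\rm TV}(\mu_U,\xi_U)=d_{\rm TV}(\mu_S,\xi_S)$, and
$$d_{\rm TV}(\mu_U,\nu_U)\le d_{\rm TV}(\mu_S,\xi_S)+d_{\rm TV}(\xi,\nu)\le d+2d_{\rm TV}(\xi,\nu)=O(nd).$$
So $\Lambda=O(nd)$, and Theorem 11 with accuracy $\Theta(\varepsilon/n)$ solves Problem 1. ∎

*Remark.* If we take $k=1$, then (a) alone implies $C=\varnothing$. So for every $p<1$, at least a $(1-p)^{2\Delta}$ fraction of the subsets is easy for a fixed pair.

### 5.2 The algorithm for all pairs (Proof of Theorem 6)

A *scope* is a visible vertex, an edge with two visible ends, or the outer boundary of a hidden component. We claim that, with probability $1-O(1/n)$, every hidden component has size $O(\log n)$ and every scope $W$ has $\ell(W)=O(\log n)$.

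The first part follows from Lemma 12(2) and a union bound over vertices. Given it, every scope lies in a connected set of at most $c_1\log n$ vertices, for some constant $c_1$. A bounded-degree graph has only ${\rm poly}(n)$ such sets $W'$. Applying Lemma 12(2) to every $N[W']$, with $L$ a large multiple of $\log n$, proves the second part. This event depends only on $G$ and $S$, and we assume it from now on.

Take $U=S$ and $T=\varnothing$. Let $\mathcal A$ consist of all nonempty patterns supported inside a scope, so that $|\mathcal A|={\rm poly}(n)$. Write $a'\preceq a$ if $a'$ is a restriction of $a$, and $|a|$ for the size of the support. If $\omega_\xi(a)>0$, then $\omega_\xi(a')>0$ for all $a'\preceq a$, and we define the Hammersley–Clifford parameter
$$\theta_a^\xi=\prod_{a'\preceq a}\omega_\xi(a')^{(-1)^{|a|-|a'|}}.$$
If $\omega_\xi(a)=0$, we put $\theta_a^\xi=0$.

We check that (1) holds with $\alpha^\xi=w_{\xi,S}(\mathbf 0)$. If $w_{\xi,S}(x)=0$, then $x$ contains a basic pattern $a$ with $\omega_\xi(a)=0$, and both sides vanish. Otherwise, consider the configurations obtained from $x$ by resetting spins to $0$. On these, $\log w_{\xi,S}$ is a sum of functions of scopes. Its Möbius coefficients vanish outside the scopes, and Möbius inversion gives (1).

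By (2) and the identity $\rho(1/x,1/y)=\rho(x,y)$,
$$\rho_a\le\sum_{a'\preceq a}\rho(\omega_\mu(a'),\omega_\nu(a')).$$
If exactly one of $\omega_\mu(a),\omega_\nu(a)$ vanishes, this holds because the term $a'=a$ equals $1$. If both vanish, then $\rho_a=0$.

Let $\ell=O(\log n)$ bound $\ell(W)$ over all scopes, and hence over their subsets. Since $\mu(a)\le\mu(a')$ and $\nu(a)\le\nu(a')$, Lemma 8 gives
$$\rho(\omega_\mu(a'),\omega_\nu(a'))\,(\mu(a)+\nu(a))\le2b^{-\ell}|\omega_\mu(a')-\omega_\nu(a')|\le4b^{-3\ell}d.$$
There are ${\rm poly}(n)$ pairs $(a,a')$, so $\Lambda\le{\rm poly}(n)\cdot d$. Theorem 11 with accuracy $\varepsilon/{\rm poly}(n)$ completes the proof. ∎

## 6 Proofs of hardness results

We may assume that $t$ is rational and $t<1$. We may also assume that the instances we reduce from are large.

### 6.1 A host graph that survives percolation

**Lemma 13.** *Let $\Delta\ge3$ and $p>1/(\Delta-1)$. There are a constant $\gamma>0$ and a randomized polynomial-time construction with the following properties. Its input is a graph $\Gamma$ on $\{1,\dots,k\}$ of maximum degree at most $4$. Its output is a graph $G$ of maximum degree at most $\Delta$, a partition of $V(G)$ into parts $X_1,\dots,X_k$, and a set $P\subseteq X_1$ with $|P|\ge k$.*

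1. *Each $G[X_i]$ is bipartite. The edges between parts, called cross edges, form a matching. They join $X_i$ to $X_j$ only if $ij\in E(\Gamma)$.*
2. *Each vertex of $P$ has degree at most $\Delta-1$ and meets no cross edge.*
3. *With probability at least $0.99$ over the construction and an independent $p$-random subset, one can find in polynomial time connected sets $C_i\subseteq X_i\cap H$ such that $C_i$ is adjacent to $C_j$ for every $ij\in E(\Gamma)$, and $|C_1\cap P|\ge\gamma|P|$.*

*Proof.* We use the usual exploration of the configuration model [MR95, Jan09]. Choose a rational $0<\eta<1/5$ such that
$$(\Delta-1)(p-7\eta)-1-2\eta>0.\tag{5}$$
Let $m$ be a large constant multiple of $k$ for which $\eta m$ is an integer.

**Construction.** Each part has two sides of $m$ vertices. It contains five disjoint classes of *ports*, and each class has $\eta m$ vertices on each side. Give every port $\Delta-1$ half-edges and every other vertex $\Delta$ half-edges. Pair the half-edges of the two sides by a uniformly random bijection, and merge parallel edges.

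For each $ij\in E(\Gamma)$, join an unused class of $X_i$ to an unused class of $X_j$ by a uniformly random perfect matching. Let $P$ be a remaining class of $X_1$. Properties (1) and (2) hold by construction.

**Exploring one part.** Reveal $H$ first. With probability $1-e^{-\Omega(m)}$, each side has at least $(p-6\eta)m$ hidden non-ports and at least $p\eta m/2$ hidden ports of each class. Now perform $L=2\lfloor p\eta m/16\rfloor$ steps of the following process. A vertex is *touched* once one of its half-edges has been activated or paired.

> If no half-edge is active, *restart* by activating the half-edges of an untouched hidden vertex. Then reveal the partner of an active half-edge. Paired half-edges cease to be active. If the partner belongs to an untouched hidden vertex, activate the other half-edges of that vertex.

At most $2L\le p\eta m/4$ vertices are ever touched. Each partner is uniform among the unpaired half-edges of the opposite side, whose number lies between $\Delta m/2$ and $\Delta m$. Ignoring restarts, the number of active half-edges changes in one step as follows.

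- With probability at least $p-7\eta$, the partner belongs to an untouched hidden non-port, and the change is $\Delta-2$.
- With probability at most $2\eta$, the partner is active, and the change is $-2$.
- In all other cases, the change is at least $-1$.

By (5), the conditional drift is at least a positive constant. Azuma's inequality shows that, with probability $1-e^{-\Omega(m)}$, the sum of the first $j$ changes is positive for all $L/2\le j\le L$. In that case there is no restart during the last $L/2$ steps. All hidden vertices reached in those steps lie in one component $C_i$ of $G[X_i\cap H]$.

Each of those steps reaches an untouched hidden port of a given class with probability at least $p\eta/6$. So, with probability $1-e^{-\Omega(m)}$, the set $C_i$ contains at least a $\gamma$ fraction of every class, where $\gamma>0$ is a constant.

**Joining the parts.** A random matching between two classes fails to join two given subsets of density at least $\gamma$ with probability at most $(1-\gamma)^{2\gamma\eta m}$. A union bound over the vertices and edges of $\Gamma$ proves (3). ∎

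### 6.2 Hardness for a fixed pair (Proof of Theorem 4)

Deciding whether a connected graph $\Gamma$ of maximum degree at most $4$ is 3-colorable is NP-complete [GJS76]. Apply Lemma 13 to $\Gamma$. Choose $r\in P$ uniformly at random, and attach a new leaf $z$ by an edge $e_0=rz$. Let $G=(V,E)$ denote the resulting graph.

**The spins.** Let $\mathbb F=\mathbb F_2^2$, with characters $\chi_c(x)=(-1)^{\langle c,x\rangle}$. We call the three nonzero elements of $\mathbb F$ *colors*. A spin at $v\ne z$ is a tuple $(x_{v,e})_{e\ni v}$ of elements of $\mathbb F$ with sum zero. A spin at $z$ is one unconstrained element $x_{z,e_0}$. We add dummy coordinates, which do not affect the weights, so that every vertex has exactly $q=4^{\Delta-1}$ spins. For $v\ne z$, orthogonality of characters gives
$$\sum_{\sigma_v}\prod_{e\ni v}\chi_{c_e}(x_{v,e})=\begin{cases}q&\text{if all the }c_e\text{ are equal},\\0&\text{otherwise.}\end{cases}\tag{6}$$

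**The weights.** All vertex weights are $1$. With $s=t/6$, the edge $e=uv$ has weight
$$A_e=1+s\sum_{(c,c')\in R_e}\chi_c(x_{u,e})\chi_{c'}(x_{v,e}).$$
For an edge inside a part, $R_e$ consists of the three pairs of equal colors. For a cross edge, it consists of the six pairs of distinct colors. The set $R_{e_0}$ is empty in $\mu$, and consists of the pairs of equal colors in $\nu$. Both systems are $t$-weak.

**Lemma 14.**
1. *Suppose that $\Gamma$ is not 3-colorable, that the sets $C_i$ are as in Lemma 13(3), and that $r\in C_1$. Put $C=\bigcup_iC_i$. For every configuration outside $C$, the sum $\sum_{\sigma_C}\prod_{e:\,e\cap C\ne\varnothing}A_e$ is the same in both systems. Consequently $\mu_S=\nu_S$.*
2. *If $\Gamma$ is 3-colorable and $z\in S$, then $d_{\rm TV}(\mu_S,\nu_S)\ge e^{-O(n)}$.*

*Proof.* (1) Expand the difference of the two products. Each term labels every edge $e$ that meets $C$ by a pair in $R_e\cup\{(0,0)\}$, and labels $e_0$ by a pair of equal colors. By (6), the term survives summation over $\sigma_C$ only if each $v\in C$ has a single label $c(v)$ at its ends of all its edges.

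In a surviving term, $c(r)\ne0$. No permitted pair has exactly one zero entry, and $G[C]$ is connected. So $c(v)$ is a color for every $v\in C$. This color is constant on each connected set $C_i$, and it differs between $C_i$ and $C_j$ whenever $ij\in E(\Gamma)$. This is a proper 3-coloring of $\Gamma$. Hence no term survives.

(2) Expand $w_\nu-w_\mu$ in the same way over all edges, and sum out every vertex except $z$. By (6), the result is
$$q^{n-1}\sum_{c\ne0}\beta_c\,\chi_c(x_{z,e_0}),$$
where each $\beta_c$ is a sum of nonnegative terms. A proper coloring of $\Gamma$, extended to be constant on each part, contributes $s^{|E|}$ to one coefficient $\beta_c$. Summing over the spin at $z$ shows that $Z_\nu=Z_\mu\le q^n2^{|E|}$. The expectations of $\chi_c(x_{z,e_0})$ under $\nu$ and $\mu$ therefore differ by $q^n\beta_c/Z_\mu\ge(s/2)^{|E|}$. ∎

To finish the proof of Theorem 4, define $\delta$ by $5\delta=0.99\gamma(1-p)$, and suppose that the algorithm exists. By repetition, we may assume that it errs with probability at most $\delta$ on the instances it solves.

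Build $\mu$ and $\nu$, and draw an independent $p$-random subset $S$. Consider the event that $z\in S$ and the algorithm answers "$\mu_S=\nu_S$". If $\Gamma$ is 3-colorable, this event has probability at most $2\delta$, by Lemma 14(2). Otherwise it has probability at least $5\delta-2\delta=3\delta$, by Lemmas 13 and 14(1). Constantly many independent trials distinguish the two cases. Thus NP ⊆ BPP, which implies NP = RP. ∎

### 6.3 Fixed hardcore and Ising models (Proof of Theorem 5)

Take the systems of Section 6.2 with $\Delta=3$, $q=16$ and hiding probability $3/4$. Make them $t'$-weak, where $t'$ is small in terms of $t$. We replace each vertex $v$ by a block $K_v$ that encodes its spin. We replace each edge $e=uv$ by a block $K_e$, adjacent only to $K_u\cup K_v$, such that summing out $K_e$ produces $A_e$.

**Hardcore blocks.** Fix a small rational $\lambda>0$ and take $t'\le\lambda^2/5$. The block $K_v$ is a clique with one vertex for each of the 16 spins. Each of these vertices initially has field $\lambda$. For every $x\in K_u$ and $y\in K_v$, write $A=A_e(x,y)$ and add three vertices to $K_e$:

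- vertices $a_1,a_2$ with field $\lambda$, forming a path $x\,a_1\,a_2\,y$;
- a common neighbor of $x$ and $y$ with field $A(1+\lambda)^2/(1+2\lambda)-1$, which is positive.

Summing out these three vertices gives $A(1+\lambda)^2$, $1+\lambda$ or $1$, according as zero, one or two of $x,y$ are occupied. Multiply the fields of $x$ and $y$ by $A(1+\lambda)$. Up to a constant factor, the net effect is a factor $A$ when both are occupied, and $1$ otherwise. The maximum degree is at most $15+3\cdot16\cdot2=111$. All fields are $O(\lambda)$, so they lie in $(0,t]$ for small $\lambda$.

The simulated system has weight $\lambda$ on each original spin. It also has one extra spin of weight $1$, the empty clique, which interacts with nothing. Extend the characters to this spin by $\chi_0=1$ and $\chi_c=0$ for $c\ne0$. The formula for $A_e$ then remains valid. The weighted version of the sum (6) equals $1+16\lambda$ if all labels are zero, $16\lambda$ if they are all the same color, and $0$ otherwise. The proof of Lemma 14 therefore applies, with different constants in part (2).

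**Ising blocks.** The block $K_v$ consists of four $\pm1$ spins, so $\log A_e$ is a function of eight spins with absolute value $O(t')$. We represent it by auxiliary spins, following the idea of [You96]. Let $\psi=\log\cosh$. An auxiliary spin with external field $h$ and couplings $(J_i)_{i\in I}$ contributes $\psi(h+\sum_{i\in I}J_ix_i)$ to the log-weight, up to an additive constant.

Since $\psi$ is analytic and not a polynomial, we can fix an arbitrarily small $h>0$ with $e^h$ rational and $\psi^{(j)}(h)\ne0$ for $2\le j\le8$. The coefficient of $\prod_{i\in I}x_i$ in the contribution is
$$\Big(\prod_{i\in I}J_i\Big)\cdot\mathbf E\,\psi^{(|I|)}\Big(h+\sum_{i\in I}J_iU_i\Big),$$
where the $U_i$ are independent and uniform on $[-1,1]$. By the intermediate value theorem, every sufficiently small value $y$ is attained with all $|J_i|$ equal to some $J=O(|y|^{1/|I|})$. The other nonconstant Fourier coefficients belong to proper subsets of $I$ and are $O(J)$.

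Process the sets $I$ with $|I|\ge2$ in order of decreasing size. For each, add one auxiliary spin that matches the remaining coefficient of $\log A_e$ at $I$. Finally, match the linear coefficients by external fields on $K_u\cup K_v$. These fields and all couplings tend to $0$ as $t'\to0$. So the model is $t/2$-weak for suitable $h$ and $t'$. Its maximum degree is at most $3(2^7-1)=381$.

Only finitely many distinct weights occur. They are algebraic, because each equation above sets a nonconstant rational function of $e^J$, with rational coefficients, equal to an algebraic number. We can thus round them to $n^2$ bits in polynomial time, where $n$ is the new number of vertices. This changes each distribution by $O(n2^{-n^2})$ in TV-distance.

**The random subset.** Generate the status of each vertex in $K_{uv}$ from two independent coins, one owned by $u$ and one by $v$. Each coin succeeds with probability $1-\sqrt{1-p}$, and the vertex is hidden if either coin succeeds. Call $v\ne z$ *selected* if $K_v$ is hidden and all coins owned by $v$ succeed.

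These events are independent. The block sizes are absolute constants, so each event has probability at least $3/4$ when $p$ exceeds an absolute constant $p_0<1$. If $v$ is selected, then $K_v$ and all blocks $K_e$ with $e\ni v$ are hidden.

By Lemma 13, with probability at least $0.99\gamma(1-p)^{16}$, the selected vertices contain sets $C_i$ as in that lemma with $r\in C_1$, and $K_z$ is visible. Suppose that this happens and that $\Gamma$ is not 3-colorable. Sum out the blocks of all edges meeting $C$, and then the blocks of the vertices of $C$. By Lemma 14(1), the two visible marginals coincide before rounding.

If $\Gamma$ is 3-colorable and $K_z$ is visible, the distance is at least $e^{-O(n)}$, by Lemma 14(2). Comparing a $2^n$-approximation with $2^{-n^2/2}$ separates the two cases. The argument ends as in Section 6.2, with $5\delta=0.99\gamma(1-p)^{16}$. ∎

### 6.4 Systems that depend on the subset (Proof of Theorem 7)

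Let $i(F)$ be the number of independent sets of $F$. Computing it is #P-complete for graphs of maximum degree $3$ [DG00]. For connected $F$, we have $i(F)=i(F-v)+i(F-N[v])$, and every nonempty proper induced subgraph of $F$ has a vertex of degree at most $2$. By telescoping, it suffices to compute $i(F-r)/i(F)$ when $F$ is connected, has maximum degree at most $3$, and $\deg r\le2$.

Let $F^+$ be $F$ with a new pendant vertex, numbered $1$, attached to $r$. Let $\Gamma$ be obtained by subdividing each edge of $F^+$ six times. Apply Lemma 13 to $\Gamma$, and attach a new leaf to every vertex of $P$. The resulting graph $G$ is triangle-free, by Lemma 13(1). With probability at least $0.98$, we find the sets $C_i$ together with a visible leaf $z$ adjacent to $C_1$.

**An induced subdivision.** Process the subdivision vertices $i$ of $\Gamma$ in turn. If $i$ has neighbors $j$ and $j'$, replace $C_i$ by a shortest path in $G[C_i]$ from a neighbor of $C_j$ to a neighbor of $C_{j'}$. The cross edges form a matching, so afterwards exactly one edge joins $C_i$ to $C_j$ for each $ij\in E(\Gamma)$.

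For each vertex $i$ of $F^+$, the set $C_i$ has at most three *terminals*: the ends of these edges and, if $i=1$, the neighbor of $z$. Delete non-terminals from $C_i$ for as long as it stays connected. Every non-cut vertex of the result is a terminal. A connected graph with a 2-connected block of at least four vertices has at least four non-cut vertices. Since $G$ has no triangles, $G[C_i]$ is now a tree whose leaves are terminals. Together with its outgoing edges, it is a path or a subdivided claw.

The graph $G'$ induced by $z$ and the sets $C_i$ is therefore a subdivision of $F^+$, with $z$ as the pendant vertex. Every edge of $F^+$ is subdivided at least six times, and $z$ is the only visible vertex of $G'$.

**Formal weights.** For arbitrary rational weights on $G'$, let $\varphi$ be the total weight of configurations with $\sigma_z=1$, divided by the total weight of those with $\sigma_z=0$. We choose *target weights* for which the denominator is nonzero and $\varphi=i(F-r)/i(F)$.

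In the hardcore case, the vertices of $F^+$ receive field $1$. A path with internal fields $\lambda_1,\dots,\lambda_j$ acts as the edge matrix
$$T(\lambda_1)\cdots T(\lambda_j)A_{\rm hc},\qquad T(\lambda)=\begin{pmatrix}1&\lambda\\1&0\end{pmatrix}.$$
We have $T(-1)^3=-I$ and $T(-1/2)^4=-I/4$. Every $j\ge6$ is a sum of threes and fours. Using the fields $-1$ and $-1/2$, we can thus make each subdivided edge act as a nonzero multiple of $A_{\rm hc}$.

In the Ising case, all vertex weights are $1$. On each subdivided edge, one edge receives $A_{\rm hc}$ and the others receive the identity matrix.

**Interpolation.** The *base weights* are the constant field $t/2$ in the hardcore case, and the all-ones weights in the Ising case. Give $G'$ the weights $(1-x)\cdot\text{base}+x\cdot\text{target}$. Outside $G'$, use zero fields in the hardcore case and all-ones weights in the Ising case. For $0\le x\le t/4$, this defines a system $\mu^x$ on $G$ in the class allowed by the theorem.

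The function $\varphi(x)$ is a ratio of two polynomials of degree at most $n$, and the denominator does not vanish at $x=1$. Its values at $2n+1$ rational points of $[0,t/4]$ determine it by linear algebra. After cancelling common factors, we can evaluate $\varphi(1)$. So it suffices to compute $m=\mu^x(\sigma_z=1)$ exactly, since $\varphi(x)=m/(1-m)$.

For this we use the iteration of [FLY25]. Let $\nu^\alpha$ have vertex weights $(1,\alpha/(1-\alpha))$ at $z$. Elsewhere it has zero fields in the hardcore case and all-ones weights in the Ising case. Under both $\mu^x$ and $\nu^\alpha$, the visible vertices other than $z$ have the same law and are independent of $z$. Hence
$$d_{\rm TV}(\mu^x_S,\nu^\alpha_S)=|m-\alpha|.$$

Start with $\alpha/(1-\alpha)=t$ in the hardcore case and $\alpha/(1-\alpha)=1+t$ in the Ising case, so that $\alpha\ge m$. Given a factor-2 approximation $\hat d$, replace $\alpha$ by $\alpha-\hat d/2$. This keeps $\alpha\ge m$, keeps $\nu^\alpha$ in the allowed class, and multiplies $\alpha-m$ by at most $3/4$. Rounding upwards at each step to a fixed polynomial precision, we obtain any polynomial number of bits of $m$. Since $m$ is a rational number of polynomial bit length, continued fractions recover it exactly.

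Amplify the calls to the assumed algorithm so that, on a subset where it works, all of them are correct with probability at least $0.99$. The whole procedure then returns $i(F-r)/i(F)$ with probability at least $2/3-0.03>0.6$. A majority vote over independent runs completes the proof. ∎
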